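# Adam's Moving Average as Memory: Constant versus Linear Sample Complexity on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, Adam is usually analyzed as sign descent with moving averages that damp noise. We ask whether Adam can learn something that its simplifications cannot, even if they may choose their own features. We construct distributions in $\mathbb R^d$ with $\ell_\infty$-margin at least $1/2$ on which one-pass Adam reaches zero test error after $O(1)$ examples, for all step sizes, all $\beta_1$, all $\beta_2>0$ and all $\epsilon$. On the same distributions, one-example SignSGD has test error at least $0.49$ until it has seen $\Omega(d)$ examples, whatever feature map it uses. More generally, at any fixed batch size, an optimizer with $m$ bits of memory besides its weights and linear momentum needs $\Omega(d/m)$ examples, and this tradeoff is tight. The bound covers Adam with shared or factored second moments. A version of the separation holds at every batch size.

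## 1 Introduction

Adam (Kingma & Ba, 2015) combines coordinate-wise normalization with moving averages. If $\nabla_k$ is the gradient on the $k$th minibatch, its update is

$$w_{s+1}=w_s-\eta_s\frac{\sum_{k\le s}a_{s,k}\nabla_k}{\sqrt{\sum_{k\le s}b_{s,k}\nabla_k^2}+\epsilon},\qquad a_{s,k}=\frac{(1-\beta_1)\beta_1^{s-k}}{1-\beta_1^{s+1}},\quad b_{s,k}=\frac{(1-\beta_2)\beta_2^{s-k}}{1-\beta_2^{s+1}},\tag{1}$$

with all operations coordinate-wise.

The paper *Understanding Adam through the Lens of Duality*, cited below as [UAD], assigns separate roles to these ingredients. Normalization and $\epsilon$ set the implicit bias, while the averages reduce noise. Its margin analysis treats Adam as SignGD plus an error term. It also introduces $\ell_2$-Adam, which keeps the averages but uses one normalizer for all coordinates (its Remark 8). Its Theorem 6 shows that Adam can need $\Omega(d)$ examples at constant $\ell_\infty$-margin, by an argument that applies equally to both simplifications. Its conclusion leaves open whether averaging ever helps in the stochastic setting.

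One dataset on which SignSGD does badly would settle little, since a change of features might repair the failure. We therefore ask:

> *Is there a separable problem that Adam learns from few examples, but that its simplifications cannot learn from few examples with any features?*

**Contribution.** There is, and the gap is as large as it can be, since $O(d)$ examples suffice to learn any separable problem in $\mathbb R^d$ to constant error. For each fixed batch size we obtain the following bounds. Here $D$ is the dimension of the competitor's features, and $b$ is the number of bits in a stored scalar.

| Method | Features | Examples |
|---|---|---|
| Adam, $\beta_2>0$, batch size one | original | $O(1)$ |
| SignSGD, batch size one, exact arithmetic | any | $\Omega(d)$ |
| SignSGD, exact arithmetic | any | $\Omega(d/\log D)$ |
| Momentum SGD, $\ell_2$-Adam, Adam with $\beta_2=0$ | any | $\Omega(d/b)$ |
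| Adam with $G$ shared normalizers | any | $\Omega(d/(Gb))$ |
| Best optimizer with $m$ bits of memory, $\log d\lesssim m\le d$ | any | $\Theta(d/m)$ |

1. **Exact learning with Adam (cf. Section 4).** Our distributions consist of many orthogonal *queries*, as in the lower bound of [UAD], and a few dense *hints*. Together the hints determine the label of every query. Adam decodes these labels exactly, because $v\mapsto1/(\sqrt v+\epsilon)$ is completely monotone.

2. **A memory–sample lower bound (cf. Section 5).** Classical lower bounds for arbitrary features require the weights to lie in the span of the examples. Ours lets each minibatch contribute an arbitrary vector, and lets a message computed from all the data coordinate these contributions.

3. **Larger batches (cf. Section 5).** For every batch size $B$, there are problems that Adam learns from $B\operatorname{polylog}d$ examples, while SignSGD with that batch size needs $\Omega(d^{0.99}/\log D)$. On a variant with fixed features, even full-batch SignGD fails.

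Section 2 defines the competing learners, and Section 3 defines the distributions. Sections 4 and 5 give the results, Section 6 discusses related work, and Section 7 lists open problems. Full proofs are in the appendix.

## 2 Preliminaries

**Notation and assumptions.** An example is a pair $(x,y)\in\mathbb R^d\times\{\pm1\}$, and $z=yx$. The test error of a predictor $f$ is $\Pr[yf(x)\le0]$. The margin $\gamma_\infty$ of a distribution is $\max_{\|u\|_\infty\le1}\min_z\langle u,z\rangle$, where $z$ ranges over the support.

Optimizers train a linear model with the logistic loss $\ell$, starting from $w_0=0$. Unless stated otherwise, they make one pass over $n$ i.i.d. examples with a fixed step size schedule. We set $\operatorname{sign}(0)=0$ and $0/0=0$.

**Definition 1.** A learner is *$(B,C)$-additive* if its predictor has the form

$$f(x)=\sum_{I\in\mathcal I}f_I\big(x;\,(x_k,y_k)_{k\in I},\,\pi\big).$$

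Here $\mathcal I$ is a family of at most $n^2$ subsets of $[n]$, each of size at most $B$, and the *message* $\pi$ lies in a set of size at most $2^C$. The family, the functions $f_I$ and the message set are chosen in advance, possibly at random. The message may depend arbitrarily on the whole sample, and even on the distribution.

The following optimizers are additive when run with batch size $B$ on any feature map $\phi:\mathbb R^d\to\mathbb R^D$.

- **SignSGD, in exact arithmetic.** Given its minibatch, an update is the sign pattern of $D$ linear forms in the $B$ loss derivatives. There are at most $(2D+1)^B$ such patterns (Lemma 9). Letting the message name the pattern at each step gives $C=n\log_2(2D+1)$. If $B=1$, the update direction is $\operatorname{sign}(y\phi(x))$ and $C=0$.

- **Optimizers with $m$ bits of memory.** By this we mean that step $s$ records a string $\pi_s\in\{0,1\}^m$, which may be any function of the run so far, and that the final weights are $\sum_sU_s(\text{minibatch }s,\pi_0,\pi_1,\dots)$. Then $C=nm/B$. Weights, linear momentum and weight decay cost no memory.

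  If loss derivatives and normalizers are stored with $b$ bits, then SGD, normalized SGD and clipped SGD have $m=Bb$. Adam with $G$ shared normalizers has $m=(B+G)b$. For $\ell_2$-Adam, $G=1$. For Adam-mini (Y. Zhang et al., 2025), $G$ is the number of blocks. For Adafactor (Shazeer & Stern, 2018) on a square array, $G=O(\sqrt D)$.

- **Adam with $\beta_2=0$ and $\epsilon>0$.** Its weights are a fixed linear combination of the terms $\nabla_k/(|\nabla_s|+\epsilon)$. With $b$-bit loss derivatives, it is $(2B,nb)$-additive.

Returning the iterate with the best test error adds at most $\log_2(n+1)$ to $C$.

## 3 Hints, Queries and Alternating Sums

Fix integers $r,A\ge2$ and $M\ge1$. A table $\chi:[A]^r\to\{\pm1\}$ is *balanced* if it sums to zero along every axis-parallel line. Parity, with $A=2$, is the simplest example.

The coordinates are pairs $(j,\sigma)\in[M]\times[A]^r$, and those with a given $j$ form *block $j$*. If $d>MA^r$, the remaining coordinates are zero. A hidden matrix $S\in[A]^{r\times M}$, with columns $S_{\cdot j}$, defines two kinds of examples.

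- **Hint $i\in[r]$** has label $+1$ and input $h_i(j,\sigma)=\alpha\,\mathbf 1[\sigma_i=S_{ij}]$, where $\alpha=1/(MA^{r-1})$.
- **Query $j\in[M]$** has label $\chi(S_{\cdot j})$. Its input equals $(-1)^{r-1}A^{-r}\chi(\sigma)$ on block $j$ and is zero elsewhere.

For $0<\rho<1/r$, the distribution $\mathcal D_S$ gives each hint probability $\rho$ and spreads the remaining mass uniformly over the queries. Hint $i$ depends only on row $i$ of $S$, and the query inputs do not depend on $S$. Learners may know everything except $S$.

Write $z_j$ for the signed input of query $j$. On block $j$ it equals $A^{-r}\zeta_j(\sigma)$, where $\zeta_j(\sigma)=(-1)^{r-1}\chi(S_{\cdot j})\chi(\sigma)$. Let

$$J_j(\sigma)=\{i:\sigma_i=S_{ij}\}$$

be the set of hints that are active at $(j,\sigma)$. A query detects only the interaction of all $r$ hints.

**Lemma 2.** *For every real function $\omega$ on subsets of $[r]$,*

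$$\sum_\sigma\zeta_j(\sigma)\,\omega(J_j(\sigma))=\sum_{J\subseteq[r]}(-1)^{|J|-1}\omega(J).$$

*Proof.* By Möbius inversion, $\omega(J)=\sum_{K\subseteq J}\hat\omega(K)$ with $\hat\omega([r])=\sum_J(-1)^{r-|J|}\omega(J)$. If $i\notin K$, then $\mathbf 1[K\subseteq J_j(\sigma)]$ does not depend on $\sigma_i$, so it is orthogonal to $\chi$. The remaining term, $K=[r]$, is supported at $\sigma=S_{\cdot j}$, where $\zeta_j=(-1)^{r-1}$. ∎

In particular, the queries are orthogonal to the hints as well as to each other. All inputs have unit $\ell_1$ norm. The vector $u(j,\sigma)=(1+\zeta_j(\sigma))/2$ has margin $1/2$ on every example, so $\gamma_\infty\ge1/2$.

## 4 Exact Learning with Stochastic Adam

**Theorem 3.** *Let $\chi$ be balanced and $S$ arbitrary. Run Adam on $\mathcal D_S$ with batch size one, any $\eta_s>0$, any $\beta_1\in[0,1)$, any $\beta_2\in(0,1)$ and any $\epsilon\ge0$. If every hint occurs among the first $t$ examples, then $w_t$ and all later iterates have zero test error. This event has probability at least $1-re^{-\rho t}$.*

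We make three remarks.

1. The proof uses only that $\ell'<0$, $a_{s,k}\ge0$, $a_{s,s}>0$ and $b_{s,k}>0$. It therefore covers RMSProp and AdaGrad, and it survives any rounding of the loss derivatives that keeps them negative.
2. With larger minibatches, all unsampled queries are still classified correctly, provided no minibatch has contained two different hints.
3. For a constant step size $\eta\le1$ and $\epsilon\le1/d$, the $\ell_\infty$-normalized margin of $w_t$ on the queries is bounded below independently of $d$ (Lemma 11).

To see the mechanism, take $r=2$. A coordinate active in both hints receives the sum of their numerators, but divides it by a larger second moment. Its weight is therefore less than the sum of the weights of two coordinates that are each active in one hint. By Lemma 2, this deficit is proportional to the margin on an unsampled query. For general $r$, the deficit is a sum of higher differences of $1/(\sqrt v+\epsilon)$, and complete monotonicity fixes their sign.

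## 5 Lower Bounds without Coordinate-wise Memory

**Theorem 4.** *For every $\delta\in(0,1/2)$ and $r\ge2$, there are integers $Q=O_\delta(r)$ and $A=O_\delta(r^3)$ and a balanced table $\chi$ with the following property. Let $S$ be uniformly random, and give any $(B,C)$-additive learner $n$ examples from $\mathcal D_S$. Its test error is at least $(1-r\rho)(1/2-\delta)$, except with probability at most*

$$p_{\rm all}+2^{C+n}\exp\Big(-\frac{\delta^2M}{2Q^r}\Big).\tag{2}$$

*Here $p_{\rm all}$ is the probability that some $I\in\mathcal I$ contains all $r$ hints. It is zero if $B<r$, and is always at most $n^2(B\rho)^r$.*

So Adam needs the hints to meet in its *sample*, whereas an additive learner needs them to meet in one *minibatch*.

We sketch the proof. Once the message and the training labels are fixed, each term of the predictor ignores some row of $S$. A dimension count shows that such a sum is little better than a coin flip on any one query. To take a union bound over messages, we need success on many queries to be exponentially unlikely, although the predictions can be strongly dependent. We replace each row of $S$ by $Q$ independent copies. On the resulting grid, each query has a lower bound on its error that depends only on its own column, and these lower bounds are independent.

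**Corollary 5.** *In each case below, for all large $d$ there is a random distribution on $\mathbb R^d$ with $\|z\|_1=1$ and $\gamma_\infty\ge1/2$ for which two statements hold, each with probability at least $0.99$. Adam with batch size one has zero test error after $n_0$ examples. Any given $(B,C)$-additive learner with $C+n\le n_1$ has test error at least $0.49$.*

1. *For fixed $B$: $n_0=O(B\log(B+1))$ and $n_1=c_Bd$, where $c_B>0$.*
2. *For fixed $\xi\in(0,1)$ and every $B$: $n_0=B(\ln d)^{O(1/\xi)}$ and $n_1=d^{1-\xi}$.*

Substituting the values of $C$ from Section 2 gives the lower bounds in the introduction. The next result shows that the restrictions on batch size and memory are both needed.

**Proposition 6.**

1. *On the original features, the unnormalized margin of SignSGD on an unsampled query is $A^{-r}\sum_s\eta_s\mathbf 1[\text{minibatch }s\text{ contains all hints}]$.*
2. *Fix $r,A,\rho$, and let $m$ be at least a sufficiently large constant times $\log d$. Some optimizer with batch size one and $m$ bits of memory reaches zero test error after $O(1+d/m)$ examples in expectation.*

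By the first part, a minibatch as large as Adam's entire sample can replace the moving average on $\mathcal D_S$. On fixed features, a small change rules this out too. Let $\alpha_0=1/(MA^r)$ and $0<\tau\le1/2$. Define $\mathcal D_S^\tau$ by replacing hint $i$ with

$$h_i(j,\sigma)=\tau\alpha_0\big(1+\mathbf 1[\sigma_i=S_{ij}]\big),$$

and moving probability $\rho_0$ from the queries to a positive *background* example with all entries equal to $\alpha_0$. The vector $u$ from Section 3 still separates the data.

**Theorem 7.** *Fix $M$, a horizon $t$ and hyperparameters as in Theorem 3, with $\epsilon=0$ allowed. For all sufficiently small $\tau$, the following hold on $\mathcal D_S^\tau$.*

1. *Suppose the background occurs before every hint, and all hints occur among the first $t$ examples. Then Adam's iterate $w_t$ classifies every unsampled query correctly.*
2. *On these features, SignGD predicts zero on every unsampled query. This holds for any batch size, including full batch, any number of passes, and with or without momentum inside the sign.*
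3. *Theorem 4 remains true, with $1-r\rho-\rho_0$ in place of $1-r\rho$.*

The event in the first part has probability at least $\rho_0/(\rho_0+r\rho)-re^{-\rho t}$. Thus removing the minibatch noise from sign descent does not reproduce what Adam's averages achieve.

## 6 Further Related Work

**Adam and sign descent.** Full-batch Adam with decaying steps and negligible $\epsilon$ shares the $\ell_\infty$ bias of SignGD (C. Zhang, Zou & Cao, 2024; Fan & Szepesvári, 2026, arXiv:2609.33904). Several comparisons of its generalization with that of gradient descent rest on its similarity to sign descent (Wilson et al., 2017; Vasudeva et al., 2025, arXiv:2505.24022; DePavia et al., 2025, arXiv:2510.23804).

The two methods are known to differ in other regimes. Per-sample Adam can depart from the $\ell_\infty$ bias (Baek, Song & Yun, 2026), as can Adam on deep homogeneous models (Gronich & Vardi, 2026, arXiv:2611.01929). Li, Tang & Zou (2026, arXiv:2602.11557) give a separable dataset that one-example SignSGD never fits. These results concern a fixed representation. We know of no earlier sample complexity separation between Adam and SignSGD that holds over all feature maps.

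**Lower bounds for linear learners.** Kivinen, Warmuth & Auer (1997) use the word "additive" for algorithms whose weights stay in the span of the examples. Warmuth & Vishwanathan (2005) prove lower bounds for such algorithms under arbitrary embeddings. Kamath, Montasser & Srebro (2020, arXiv:2003.04180) treat the zero-one loss through approximate sign-rank, and Lemma 12 is a counting argument of that kind. Memory–sample lower bounds such as those of Raz (2016) and Sharan, Sidford & Valiant (2019) charge for all memory, whereas our weights are free. Linearity of the model is essential, since SGD on a suitable neural network can emulate general learning algorithms (Abbe & Sandon, 2020).

**Multiparty communication.** Functions that ignore one row are the basic objects of the number-on-the-forehead model. The grid inequality (Lemma 10) is classical, and underlies arguments of Erdős (1964) and Babai, Nisan & Szegedy (1992). Our message plays the role of the all-seeing helper of Babai, Hayes & Kimmel (2001).

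## 7 Concluding Remarks and Open Problems

Adam's second moment lets examples that never share a minibatch interact nonlinearly in every coordinate. On our distributions, compressing this state costs a proportional number of examples. The distributions are constructed and the constants $c_B$ are very small, so the result limits general equivalence claims and does not predict typical performance.

Two questions remain. First, the lower bound does not cover Signum or Lion, which also apply a nonlinearity to a full-dimensional average. Can Adam be separated from them over all feature maps of polynomial dimension? Second, apart from SignSGD, our bounds for specific optimizers assume that scalars have finite precision. For SGD and $\ell_2$-Adam this is unnecessary on the original features, where every unsampled query is orthogonal to the span of the sample. We do not know whether it can be removed for arbitrary features.

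## A Organization

Appendix B collects three standard facts. Appendix C proves the results of Section 4. Appendix D proves Theorem 4 and Corollary 5, and Appendix E proves Proposition 6 and Theorem 7. Throughout,

$$F(v)=\frac1{\sqrt v+\epsilon},\qquad v_J=\sum_{i\in J}v_i,\qquad p_J=\sum_{i\in J}p_i.$$

## B Technical Lemmas

**Lemma 8.** *For $v>0$ and every integer $k\ge0$, we have $(-1)^kF^{(k)}(v)>0$. Moreover, for nonnegative numbers $(v_l)_{l\in K}$,*

$$\sum_{J\subseteq K}(-1)^{|J|}F(v+v_J)\ge0,$$

*with strict inequality if every $v_l$ is positive.*

*Proof.* Partial fractions give

$$F(v)=\frac2\pi\int_0^\infty\frac{x^2\,dx}{(x^2+\epsilon^2)(x^2+v)}.$$

Substituting $(x^2+v)^{-1}=\int_0^\infty e^{-\lambda(x^2+v)}d\lambda$ shows that $F(v)=\int_0^\infty e^{-\lambda v}\nu(\lambda)\,d\lambda$ for a positive function $\nu$. This proves the first claim. The alternating sum equals

$$\int_0^\infty e^{-\lambda v}\prod_{l\in K}(1-e^{-\lambda v_l})\,\nu(\lambda)\,d\lambda,$$

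which proves the second. ∎

**Lemma 9.** *Any $N$ linear forms on $\mathbb R^k$ have at most $\sum_{i\le k}2^i\binom Ni$ sign patterns in $\{-1,0,1\}^N$. This number is at most $(2N+1)^k$, and at most $(2eN/k)^k$ when $1\le k\le N$.*

*Proof.* A new hyperplane splits some faces of the arrangement into three. Each split face gives a distinct face of the arrangement induced on that hyperplane. The maximum count therefore satisfies $P(N,k)\le P(N-1,k)+2P(N-1,k-1)$. Induction and the usual binomial estimates finish the proof. ∎

**Lemma 10.** *Let $S=(S_1,\dots,S_r)$ have independent components. Take $Q$ independent copies $S_i^1,\dots,S_i^Q$ of each component, and put $S^q=(S_1^{q_1},\dots,S_r^{q_r})$ for $q\in[Q]^r$. For every set $\mathcal G$,*

$$\Pr[S^q\in\mathcal G\text{ for all }q]\ge\Pr[S\in\mathcal G]^{Q^r}.$$

*Proof.* Let $P_l$ be the probability that $S^q\in\mathcal G$ for all $q\in[Q]^l\times\{1\}^{r-l}$. Condition on everything except the copies of component $l+1$. The event defining $P_{l+1}$ is then an intersection of $Q$ independent events with a common probability $X$, where $\mathbb EX=P_l$. Hence $P_{l+1}=\mathbb EX^Q\ge P_l^Q$. ∎

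## C Stochastic Adam

*Proof of Theorem 3.* The negative gradient at step $k$ is $c_k$ times the signed example, where $c_k\in(0,1)$ is the magnitude of the loss derivative.

Fix a step $s$ and a block $j$. For $i\in[r]$, summing over the steps $k\le s$ at which hint $i$ was drawn, set

$$p_i=\alpha\sum_ka_{s,k}c_k,\qquad v_i=\alpha^2\sum_kb_{s,k}c_k^2.$$

Define $p_0,v_0$ in the same way from the draws of query $j$, with $A^{-r}$ in place of $\alpha$. These numbers are nonnegative, and $p_i>0$ implies $v_i>0$. Since $\beta_2>0$, we have $v_i>0$ from the first draw of hint $i$ onward.

Each step uses one example, so the second moment has no cross terms. With $\Delta=(w_{s+1}-w_s)/\eta_s$ and $J=J_j(\sigma)$, equation (1) becomes

$$\Delta(j,\sigma)=\big(p_0\zeta_j(\sigma)+p_J\big)F(v_0+v_J).\tag{3}$$

We omit terms whose coefficient $p_i$ is zero, so $F$ is evaluated only at positive arguments. When $v_0+v_i>0$, put

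$$E_i=\sum_{J\ni i}(-1)^{|J|-1}F(v_0+v_J).$$

Apply Lemma 8 with $v=v_0+v_i$ and $K=[r]\setminus\{i\}$. It gives $E_i\ge0$, with strict inequality once all the other hints have been drawn.

Lemma 2 with $\omega(J)=\mathbf 1[i\in J]F(v_0+v_J)$ gives

$$\sum_{\sigma:\,i\in J_j(\sigma)}\zeta_j(\sigma)F(v_0+v_{J_j(\sigma)})=E_i.$$

Combining this with (3) and $\zeta_j^2=1$,

$$\langle\Delta,z_j\rangle=A^{-r}\Big(p_0\sum_\sigma F(v_0+v_{J_j(\sigma)})+\sum_{i=1}^rp_iE_i\Big).\tag{4}$$

Likewise, the contribution of block $j$ to $\langle\Delta,h_i\rangle$ is

$$\alpha\Big(p_0E_i+\sum_{\sigma:\,i\in J_j(\sigma)}p_{J_j(\sigma)}F(v_0+v_{J_j(\sigma)})\Big).\tag{5}$$

Both expressions are nonnegative, so no example's margin ever decreases. Expression (5) is positive at any step where hint $i$ is drawn. At the step where the last missing hint $i$ first occurs, $p_iE_i>0$ in every block, so (4) is positive for every query. From then on, all margins are positive. A union bound over the hints gives the probability estimate. ∎

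If no minibatch contains two different hints, then (3) still holds on unsampled blocks, with $p_0=v_0=0$. This proves the second remark after Theorem 3.

We will also use a crude bound. Each coordinate of $\Delta$ is at most $\sum_ka_{s,k}/\sqrt{b_{s,k}}$ in absolute value. So if $\|z\|_1\le1$, then over a fixed horizon $t$,

$$\|w_s\|_\infty\le\kappa\max_{k<t}\eta_k\qquad\text{and}\qquad c_k\in[c_{\min},1].\tag{6}$$

Here $\kappa$ depends only on $\beta_1,\beta_2,t$, and $c_{\min}>0$ depends only on these and an upper bound on the step sizes.

**Lemma 11.** *In Theorem 3, suppose also that $\eta_s=\eta\le1$ and $\epsilon\le1/d$. If all hints occur among the first $t$ examples, then $\langle w_t,z_j\rangle\ge c\|w_t\|_\infty$ for every $j$, where $c>0$ depends only on $A,r,\beta_1,\beta_2,t$.*

*Proof.* By (6), it suffices to find one step at which (4) is at least a positive constant. If query $j$ is drawn at some step $s<t$, use that step: since $F\ge1/2$ there, (4) is at least $p_0/2\ge(1-\beta_1)c_{\min}A^{-r}/2$.

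Otherwise, use the step at which the last missing hint $i$ first occurs. There $v_0=0$, and the numbers $p_i/\alpha$ and $v_l/\alpha^2$ lie in a fixed compact subset of $(0,\infty)$. The product $p_iE_i$ is a continuous positive function of these numbers and of $\epsilon/\alpha\in[0,1]$. ∎

## D The Lower Bound

Call a function of $r$ arguments a *cylinder sum* if it is a sum of $r$ real functions, the $i$th of which ignores argument $i$. For an array $y\in\{\pm1\}^{[Q]^r}$, define

$$\operatorname{dist}(y)=\min_f\;Q^{-r}\,\#\{q:y(q)f(q)\le0\},$$

where $f$ ranges over cylinder sums on $[Q]^r$.

Choose $\theta\in(0,1)$, depending only on $\delta$, with $\theta\ln(2e/\theta)\le\delta^2/8$. Set

$$Q=\lceil r/\theta\rceil,\qquad A=2\lceil rQ^2/\delta\rceil.$$

**Lemma 12.** *There is a balanced table $\chi$ with the following property. If the symbols $\sigma_i^l\in[A]$, for $i\in[r]$ and $l\in[Q]$, are independent and uniform, and $y(q)=\chi(\sigma_1^{q_1},\dots,\sigma_r^{q_r})$, then $\mathbb E\operatorname{dist}(y)\ge(1-\delta)/2$.*

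*Proof.* First let $y$ be a uniformly random array, and put $N=Q^r$. Cylinder sums are linearly parameterized by $rQ^{r-1}\le\theta N$ real numbers. By Lemma 9, their set $\mathcal P$ of sign patterns satisfies $\ln|\mathcal P|\le\delta^2N/8$. The maximal inequality for Rademacher sums gives

$$\mathbb E\max_{g\in\mathcal P}\langle g,y\rangle\le\sqrt{2N\ln|\mathcal P|}\le\delta N/2.$$

Since $\mathbf 1[yf\le0]\ge(1-y\operatorname{sign}f)/2$, we obtain $\mathbb E\operatorname{dist}(y)\ge1/2-\delta/4$.

Now identify $[A]$ with $[A/2]\times\{\pm1\}$. For a uniformly random $\chi_0:[A/2]^r\to\{\pm1\}$, define

$$\chi\big((k_1,e_1),\dots,(k_r,e_r)\big)=\chi_0(k_1,\dots,k_r)\prod_ie_i.$$

This table is always balanced. With probability at least $1-rQ^2/A\ge1-\delta/2$, for each $i$ the $Q$ symbols $\sigma_i^l$ have distinct first components. Given such symbols, $y$ is a uniformly random array. Averaged over $\chi_0$, the expected distance is therefore at least

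$$(1-\delta/2)(1/2-\delta/4)\ge(1-\delta)/2.$$

Some choice of $\chi_0$ attains this bound. ∎

Fix this table $\chi$.

**Lemma 13.** *Let $f_1,\dots,f_M$ be cylinder sums in the rows of $S$. Let $\mathcal G$ be the set of $S$ for which fewer than $(1/2-\delta)M$ indices $j$ satisfy $\chi(S_{\cdot j})f_j(S)\le0$. For uniform $S$,*

$$\Pr[S\in\mathcal G]\le\exp\Big(-\frac{\delta^2M}{2Q^r}\Big).$$

*Proof.* Form the grid $(S^q)$ of Lemma 10 from the rows of $S$, and put $y_j(q)=\chi(S^q_{\cdot j})$. The array $y_j$ depends only on column $j$ of the $rQ$ sampled rows. So the variables $\operatorname{dist}(y_j)\in[0,1]$ are independent, and by Lemma 12 each has mean at least $(1-\delta)/2$.

For every realization of the rows, $q\mapsto f_j(S^q)$ is a cylinder sum on $[Q]^r$. It therefore errs on at least a $\operatorname{dist}(y_j)$ fraction of the grid. If every $S^q$ lies in $\mathcal G$, averaging over $q$ and $j$ gives

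$$\frac1M\sum_j\operatorname{dist}(y_j)<\frac12-\delta.$$

By Hoeffding's inequality, this has probability at most $e^{-\delta^2M/2}$. Lemma 10 now gives $\Pr[S\in\mathcal G]^{Q^r}\le e^{-\delta^2M/2}$. ∎

*Proof of Theorem 4.* The *type* of an example records which hint or query it is. The $n$ types are independent of $S$. A given set of at most $B$ positions contains all the hints with probability at most $B(B-1)\cdots(B-r+1)\rho^r$. This proves both claims about $p_{\rm all}$.

Condition on the learner's randomness, and on types for which every $I\in\mathcal I$ misses some hint. The matrix $S$ is still uniform.

Fix a candidate message $\pi$ and a candidate label vector in $\{\pm1\}^n$. Substitute them into Definition 1, extending the $f_I$ by zero wherever they are undefined, and let $f_j(S)$ be the resulting value at query $j$. Query inputs do not depend on $S$, and hint $i$ depends only on row $i$. A term whose index set misses hint $i$ therefore ignores row $i$. Hence each $f_j$ is a cylinder sum.

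Apply Lemma 13, with a union bound over the at most $2^{C+n}$ candidates. Outside an event whose probability is at most the second term of (2), every candidate errs on at least a $1/2-\delta$ fraction of the queries. The learner's actual predictor is one of the candidates, however its message was chosen. Finally, the queries have total probability $1-r\rho$. ∎

*Proof of Corollary 5.* Take $\delta=1/200$, $M=\lfloor d/A^r\rfloor$ and $\Lambda=\delta^2M/(2Q^r)$. If $r\rho\le1/100$, the error bound in Theorem 4 exceeds $0.49$. If $C+n\le\Lambda$, the second term of (2) is at most $e^{-0.3\Lambda}$. By Theorem 3, we may take $n_0=\lceil\rho^{-1}\ln(100r)\rceil$.

For the first case, set $r=B+1$ and $\rho=1/(100r)$. Then $p_{\rm all}=0$ and $\Lambda\ge c_Bd$.

For the second case, set

$$r=\Big\lfloor\frac{\xi\ln d}{5\ln\ln d}\Big\rfloor,\qquad\rho=\frac{d^{-3/r}}B.$$

For large $d$ we have $AQ\le(\ln d)^4$, so $(AQ)^r\le d^{4\xi/5}$ and $\Lambda\ge d^{1-\xi}$. Since $n\le d$, we have $p_{\rm all}\le1/d$. Finally, $(\ln d)^{15/\xi}\le d^{3/r}\le(\ln d)^{30/\xi}$, which gives both $r\rho\le1/100$ and the bound on $n_0$. ∎

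## E Tightness and Large Batches

*Proof of Proposition 6.* Let $H$ be the set of hints in minibatch $s$. On an unsampled block, SignSGD adds $\eta_s\mathbf 1[J_j(\sigma)\cap H\ne\emptyset]$ to coordinate $(j,\sigma)$. The first claim follows from Lemma 2 and the identity

$$\sum_J(-1)^{|J|-1}\mathbf 1[J\cap H\ne\emptyset]=\sum_{J\subseteq[r]\setminus H}(-1)^{|J|}=\mathbf 1[H=[r]].$$

For the second claim, divide the blocks into $O(1+d/m)$ chunks, each small enough that its columns of $S$ fit in $m/2$ bits. The memory holds a chunk index, $r$ flags, and the entries of these columns read so far. When a hint arrives, the optimizer adds it to the weights and copies the corresponding entries of $S$ into memory. Once all flags are set, it adds $z_j$ to the weights for every $j$ in the chunk, clears the flags, and moves to the next chunk.

Each chunk takes $O(\rho^{-1}\log r)$ examples in expectation. The final weights are $\sum_jz_j$ plus a positive combination of all the hints. Queries are orthogonal to each other and to the hints, and hints have nonnegative entries, so every margin is positive. ∎

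*Proof of Theorem 7.* For the first claim, fix an unsampled block. Its weights do not move before the background occurs. From then on, step $s$ adds $\eta_s\omega(J_j(\sigma))$ to coordinate $(j,\sigma)$, where

$$\omega(J)=\Big(p_0+\tau\sum_ip_iu_i\Big)F\Big(v_0+\tau^2\sum_lv_lu_l^2\Big),\qquad u_l=1+\mathbf 1[l\in J].$$

The coefficients are defined as in Appendix C, with amplitude $\alpha_0$, and index $0$ now refers to the background. By (6), uniformly in $\tau$, $S$ and the sample, each coefficient is either zero or lies in a fixed compact subset of $(0,\infty)$. The latter holds for $v_0$.

Let $\partial_l$ denote the value at $u_l=2$ minus the value at $u_l=1$. By Lemma 2, the margin of the query changes by

$$\eta_sA^{-r}(-1)^{r-1}\partial_1\cdots\partial_r\omega.$$

By the mean value theorem, the term containing $p_0$ contributes $O(\tau^{2r})$. Applying all $\partial_l$ with $l\ne i$ to the term containing $p_i$ gives

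$$\tau p_iu_i\prod_{l\ne i}(3\tau^2v_l)\,\big(F^{(r-1)}(v_0)+O(\tau^2)\big).$$

Now apply $\partial_i$, sum over $i$, and use Lemma 8:

$$(-1)^{r-1}\partial_1\cdots\partial_r\omega=3^{r-1}\tau^{2r-1}\,|F^{(r-1)}(v_0)|\sum_ip_i\prod_{l\ne i}v_l+O(\tau^{2r}).$$

The coefficient of $\tau^{2r-1}$ is nonnegative at every step. It is bounded away from zero at the step where the last missing hint first occurs. Summing over the $t$ steps proves the first claim for small $\tau$.

For the second claim, on an unsampled block, any nonnegative combination of the signed training examples is either zero everywhere or positive everywhere. Its sign is therefore constant on the block, and so are the weights. Since $\chi$ sums to zero, the prediction is zero.

For the third claim, the proof of Theorem 4 used only two properties of the inputs: hint $i$ depends on row $i$ alone, and all other inputs are independent of $S$. Both still hold. ∎
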